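# Distributed Online Submodular Maximization with Arbitrary Matroid Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sensing, caching, and network design, a group of nodes must maintain a set that is independent in a matroid and valuable under a changing submodular objective. Clark, Alomair, Bushnell, and Poovendran proposed doing this through local exchanges and local learning. They treated partition matroids and left arbitrary matroids open. We give an algorithm that achieves the optimal $(1-1/e)$ bound on every matroid. Each node stores at most four numbers, nodes trade asynchronously in pairs, and the matroid is accessed only by testing single exchanges on the current basis. The objective is evaluated only on subsets of that basis, and the guarantee holds from any valid initial state. We also show that, if other sets may be evaluated, the convergence time at a fixed contact rate is logarithmic in the number of nodes.**

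## I. Introduction

Many selection problems in networks combine an objective that has diminishing returns with a matroid constraint. For example, the selected links may have to form a forest, or the selected measurements may have to be linearly independent. A central planner can obtain a $(1-1/e)$ fraction of the optimum [2], [3], and no larger constant is possible with polynomially many evaluations [4].

Clark, Alomair, Bushnell, and Poovendran [1] asked whether the nodes can reach this bound on their own, without broadcast or global synchronization, while the objective changes. In their model, outside nodes approach members of the current set at random times and propose exchanges. Their online analysis covers partition matroids, where every member has a permanent pool of possible replacements. They posed the general case as an open problem.

In a general matroid, each exchange alters which later exchanges are possible. Known algorithms deal with this by optimizing over the whole matroid, which no individual node can do. We show that such global steps are unnecessary, and make two contributions. Below, $n$ is the number of nodes, $k$ is the rank, and $\rho$ is a lower bound on the rate at which two exchangeable nodes meet.

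First, we give a distributed algorithm whose $(1-1/e)$-regret over time $T$ is
$$\tilde O\big(k^{3/4}(n/\rho)^{1/4}T^{3/4}\big)$$
on every matroid (Theorem 1). Each member is paid for its marginal contribution to the members that joined before it. Nodes spend their income on lotteries for places in the set, at prices determined by pairwise trades. Outside nodes never evaluate the objective.

Second, we show that if every node may sample its marginal value on other sets, the same trading rule has regret $\tilde O(k\rho^{-1/4}T^{3/4})$ (Theorem 2). The time needed to reach a given error per member then depends on the network only through $\rho$ and $\log(n/k)$.

Section II reviews earlier work, and Section III fixes the model. The trading rule is in Section IV, and the two theorems are proved in Sections V and VI. Section VII lists what remains open.

## II. Related Work

Centralized online maximization over a matroid admits $(1-1/e)$-regret of order $\sqrt T$ under full information [5]. Wan and Zhang [6], building on the Poisson exchange process of [7], obtained regret $\tilde O(n^{1/3}k^{2/3}T^{2/3})$ from one feasible evaluation per round. Their method projects onto the base polytope and solves a transportation problem for each exchange, so that all members are replaced at equal rates. It is the closest work to ours in technique, and our prices approximately enforce the same balance. These centralized rates, and the $\sqrt T$ rate stated in [1] for partition matroids, have a better exponent than ours.

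Existing distributed online methods either restrict the constraint or give all of it to every agent. Du et al. [8] obtain $(1-1/e)$-regret $O(T^{4/5})$ with full information and $O(T^{8/9})$ with bandit feedback, using synchronous consensus under a partition matroid. The asynchronous method of [9] also assigns each agent its own action set. Decentralized continuous methods [10], [11] allow general constraints, but every agent stores an $n$-dimensional vector and optimizes over the entire feasible region. To our knowledge, no earlier algorithm has sublinear $(1-1/e)$-regret on arbitrary matroids using only pairwise exchange tests and a constant number of variables per node.

Several of our ingredients have precedents. Prices that act as queue lengths come from network control [12], [13]. Marginal values in order of arrival are used in streaming algorithms [14]. Our exponential weighting is that of Filmus and Ward [3]. The small subsidy in Section V plays the role of the bias term in Exp3.P [15], and learning through wages and bids appears in [16]. Section VI uses the auxiliary gradient of [17] and the convexity argument behind pipage and swap rounding [2], [18].

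## III. Background and System Model

### A. System Model

The nodes form the ground set $V$ of a matroid of rank $k\ge1$, with $|V|=n$. At each time $t$ they maintain a basis $S_t$, whose elements are called *members*. Each member holds one of $k$ *slots*, and a node that replaces a member takes over its slot.

Node $v$ is *compatible* with the slot held by $u$ if $S_t-u+v$ is a basis. In particular, a member is compatible only with its own slot. This test is our only access to the matroid. Its distributed implementation is discussed in [1, Sec. IV].

Contacts between a node and the holder of a slot occur with a bounded intensity, which may depend arbitrarily on the past. We require only that the intensity is at least $\rho\in(0,1]$ whenever the node and slot are compatible. This includes contacts of a member with its own slot. Approaching a uniformly random member at unit rate, as in [1], gives $\rho=1/k$. Each node also has an independent unit-rate Poisson clock for taking measurements. Almost surely, no two events coincide.

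The objectives $f_t$ are fixed in advance, measurable in $t$, and unknown to the nodes. Each is monotone and submodular, with
$$f_t(\emptyset)=0,\qquad f_t(\{v\})\le1\quad\text{for all }v\in V.\tag{1}$$
As in [1], evaluation of the current objective is a primitive available to the nodes. The regret is
$$R(T)=\Big(1-\frac1e\Big)\max_{B}\int_0^Tf_t(B)\,dt-\mathbf E\int_0^Tf_t(S_t)\,dt,$$
where $B$ ranges over bases.

### B. Matroids and Submodular Functions

We write $f(v\mid A)=f(A+v)-f(A)$. For monotone submodular $f$ satisfying (1), this quantity lies in $[0,1]$ and is nonincreasing in $A$. Moreover,
$$\sum_{v\in B}f(v\mid A)\ge f(B)-f(A).\tag{2}$$

*Lemma 1 ([19]):* For any bases $S$ and $B$, there is a bijection $\pi:B\to S$ such that $S-\pi(v)+v$ is a basis for every $v\in B$.

The analysis in [1, Lemma 4] needs these bijections to persist, with each entering node inheriting the partner of the node it replaces. This fails even in rank two. Take vectors $u_1=v_1=(1,0)$, $u_2=v_2=(0,1)$, and $u_3=(1,1)$, and let $B=\{v_1,v_2\}$. At the basis $\{u_1,u_2\}$, each $u_i$ must be paired with $v_i$. The exchanges
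$$\{u_1,u_2\}\to\{u_1,u_3\}\to\{u_2,u_3\}\to\{u_2,u_1\}$$
return to that basis with the partners reversed. We will use Lemma 1 only at single instants, to compare prices.

The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $v$ independently with probability $x_v$.

*Lemma 2 ([2]):* Let $f$ be monotone and submodular and satisfy (1). On $[0,1]^V$, we have $0\le\partial_vF\le1$, and $F$ is convex along each direction $\mathbf 1_u-\mathbf 1_v$. Also, $\sum_{v\in B}\partial_vF(x)\ge f(B)-F(x)$ for every set $B$.

## IV. Trading Through Local Exchanges

### A. Description of Algorithm

Fix $\epsilon\in(0,1/2]$, and set
$$\alpha=\epsilon\rho,\qquad\gamma=\epsilon\alpha,\qquad\xi=\epsilon k/n.$$
Every node $v$ stores a *demand* $x_v\in[\xi,1]$ and a *bid* $b_v\in[0,1]$. The holder $v$ of slot $i$ also stores the slot's *ask* $a_i\in[0,1]$ and a *stamp* $\sigma_v$.

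To *award* a slot to $v$ is to make $v$ its holder and set $\sigma_v$ to the current time. The ask stays with the slot. Only the ages $t-\sigma_v$ are ever used, so local timers suffice.

**Algorithm 1** Trading rule.

```
1: procedure Trade
2:    Raise each bid b_v at rate α while b_v < 1
3:    Lower each ask a_i at rate α while a_i > 0
4:    While a_i = 0, award slot i to its holder at Poisson rate γ
5:    for each contact between node v and the holder of slot i do
6:       if v is compatible with i and b_v > a_i then
7:          δ ← b_v − a_i
8:          b_v ← b_v − δ,   a_i ← a_i + x_v δ
9:          With probability 1 − exp(−ε x_v δ), award slot i to v
10:      end if
11:   end for
12: end procedure
```

We call lines 7–9 a *trade of size* $\delta$ by $v$. Since $x_v\le1$, asks remain in $[0,1]$. The set $S_t$ is always a basis.

The demands are updated by the rules of Sections V and VI, and need not lie in the matroid polytope. An initial state is *valid* if $S_0$ is a basis, all variables are in their ranges, and the stamps are distinct and negative.

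### B. Analysis of Prices

The first lemma says that a node trades at a steady rate, except while its bid is at the ceiling.

*Lemma 3:* Let $\delta_r$ be the size of the trade by $v$ at time $r$. For every bounded interval $I$,
$$\Big|\sum_{r\in I}\epsilon\delta_r-\int_I\gamma\,\mathbf 1[b_v(r)<1]\,dr\Big|\le\epsilon.$$

*Proof:* The change of $b_v$ over $I$ is $\alpha\int_I\mathbf 1[b_v<1]\,dr-\sum_{r\in I}\delta_r$, and it lies in $[-1,1]$. Multiply by $\epsilon$. ■

Define $p_v=b_v\mathbf 1[b_v<1]$, and regard $p_vx_v$ as the rate at which $v$ spends. On average, total spending nearly covers the bids of any basis.

*Lemma 4:* Let $K$ be the total upward variation of all demands during $[0,T]$. For every basis $B$,
$$\mathbf E\int_0^T\Big(\sum_{v\in B}b_v-\sum_{v\in V}p_vx_v\Big)dt\le\epsilon kT+\frac{2k+\|x(0)\|_1+\mathbf EK}{2\alpha}.$$

*Proof:* Let $Q=\sum_ia_i^2+\sum_vx_vb_v^2$. Write $d=x_v\delta$. A trade changes $Q$ by
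$$2a_id+d^2-x_v(b_v^2-a_i^2)=d(d-\delta)\le0.$$
Lines 2–3 change $Q$ at rate $2\alpha(\sum_vp_vx_v-\sum_ia_i)$. Changes of demand add at most $K$ in total. Since $Q(T)\ge0$,
$$\int_0^T\Big(\sum_ia_i-\sum_vp_vx_v\Big)dt\le\frac{k+\|x(0)\|_1+K}{2\alpha}.\tag{3}$$

For $v\in B$, let $q_v=(b_v-\min_ia_i)^+$, where the minimum is over the slots compatible with $v$. At every time, Lemma 1 gives
$$\sum_{v\in B}b_v\le\sum_ia_i+\sum_{v\in B}q_v.\tag{4}$$
When $q_v>0$, a contact with the cheapest compatible slot produces a trade of size $q_v$. Such contacts have intensity at least $\rho$, so Lemma 3 gives
$$\rho\,\mathbf E\int_0^Tq_v\,dt\le\mathbf E\sum_{r\le T}\delta_r\le\alpha T+1.$$
Combine this with (3) and (4), using $\alpha/\rho=\epsilon$ and $1/\rho\le1/(2\alpha)$. ■

## V. Online Maximization with Arbitrary Matroid Constraint

### A. Description of Algorithm

Let $S_t^r=\{u\in S_t:\sigma_u<r\}$, with stamps taken at time $t$. The *seniors* of a member $v$ are the nodes of $S_t^{\sigma_v}$. Set
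$$\eta=\frac{\gamma\xi}3=\frac{\epsilon^3\rho k}{3n}.$$

**Algorithm 2** Demand update at node $v$, run together with Algorithm 1.

```
1: procedure LearnDemand
2:    Change x_v at rate η(ξ − p_v x_v), never exceeding 1
3:    for each clock tick at a time t with v ∈ S_t do
4:       Measure m ∈ [0,1] with conditional mean f_t(v | seniors of v)
5:       β ← exp(−γ(t − σ_v))
6:       x_v ← min{1, x_v + η exp(β − 1) m}
7:    end for
8: end procedure
```

Line 2 keeps $x_v\ge\xi$, because $p_v\le1$. The measurement in line 4 involves only subsets of $S_t$. It may be exact, or as coarse as one random bit.

A node enters the set at a rate roughly proportional to its demand. Its demand therefore tends to grow exponentially when a place in the set would earn more than its bid. The main task is to estimate these earnings, since the node's entry affects all later exchanges.

### B. Optimality Analysis

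We first realize the lotteries in a convenient way. Define the *frontier* of slot $i$ by $A_i(t)=t+a_i(t)/\alpha$, so that
$$t\le A_i(t)\le t+1/\alpha.$$
Between trades, the frontier is constant while $a_i>0$ and moves at unit speed while $a_i=0$. At a trade it jumps forward by $x_v\delta/\alpha$.

Give the slots independent Poisson processes $\Pi_i$ of rate $\gamma$ on $(A_i(0),\infty)$. When a frontier passes a point, award that point and the slot to the trading node if the passage occurs in a trade, and to the current holder otherwise. Since $\gamma/\alpha=\epsilon$, this reproduces lines 4 and 9 of Algorithm 1 exactly. We also add an initial point at $A_i(0)$, regarded as awarded to the initial holder at the time of its stamp.

The system reads $\Pi_i$ only up to its frontier, and each interval is chosen before it is read. Hence, given the history at any trade, the unread parts of the $\Pi_i$ and the future clock ticks are independent Poisson processes.

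Fix a time $t$ for the next three lemmas, and put
$$\beta(r)=e^{-\gamma(t-r)},\qquad\psi(r)=\beta(r)e^{\beta(r)-1}.$$
For $r\le t$, the function $\psi$ is increasing and $\psi\le\beta\le1$. Note that $\gamma\psi$ is the derivative of $e^{\beta-1}$. Define the *wage* of a member $v$ by
$$w_v(t)=e^{\beta(\sigma_v)-1}f_t(v\mid S_t^{\sigma_v}),$$
and let $w_v(t)=0$ for $v\notin S_t$.

*Lemma 5:* Almost surely,
$$\sum_vw_v(t)+\int_0^t\gamma\psi(r)f_t(S_t^r)\,dr\le f_t(S_t).$$

*Proof:* The value $f_t(S_t^r)$ is the sum of $f_t(v\mid S_t^{\sigma_v})$ over members with $\sigma_v<r$. The coefficient of $f_t(v\mid S_t^{\sigma_v})$ on the left is therefore at most
$$e^{\beta(\sigma_v)-1}+\int_{\sigma_v}^t\gamma\psi(r)\,dr=1.$$
These marginal values sum to $f_t(S_t)$. ■

Next, we enlarge $S_t^r$ to a set that does not depend on how the nodes trade after time $r$. Call a point of $\Pi_j$ *late* if no larger point of $\Pi_j$ is at most $t$. Let $U_r^j$ be the set of nodes awarded a late point of $\Pi_j$ strictly before time $r$, and let $U_r=\bigcup_jU_r^j$. The sets $U_r$ increase with $r$.

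*Lemma 6:* Let $0\le r\le t$. If the holder of slot $j$ at time $t$ belongs to $S_t^r$, then it belongs to $U_r^j$. Furthermore,
$$\mathbf Ef_t(U_r)\le\mathbf Ef_t(S_t^r)+\epsilon k.$$

*Proof:* Since $A_j(t)\ge t$, the largest point of $\Pi_j$ awarded by time $t$ is late. It went to the node holding slot $j$ at time $t$, at the time of that node's stamp. This proves the first claim.

Let $Y_j$ count the Poisson points of $\Pi_j$ in $(t,t+1/\alpha]$. At most $Y_j+1$ late points of $\Pi_j$ are awarded by time $t$. If the largest was awarded before $r$, its recipient lies in $S_t^r$. Thus $|U_r\setminus S_t^r|\le\sum_jY_j$. The second claim follows from (1) and $\mathbf EY_j\le\gamma/\alpha=\epsilon$. ■

The key lemma bounds a node's income per unit of demand. The same sets $U_r$ serve for all nodes, which will allow us to apply (2).

*Lemma 7:* For every node $v$,
$$\mathbf E\Big[\frac{w_v(t)}{x_v(t)+\eta}+\frac\xi{x_v(t)}\Big]\ge\mathbf E\int_0^t\gamma\Big(\psi(r)f_t(v\mid U_r)-\beta(r)\mathbf 1[b_v(r)=1]\Big)dr-2\epsilon.$$

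*Proof:* Consider a trade by $v$ with slot $i$ at a time $r\le t$, and put $d=x_v(r)\delta_r$. Let $\mathcal H_r$ be the history up to this trade, including its size but excluding its lottery. Let $A\ge r$ be the frontier just before the trade.

Let $G_r$ be the event that $\Pi_i$ has a point in $(A,A+d/\alpha]$ and no point in $(A+d/\alpha,t+1/\alpha]$. Then
$$\Pr(G_r\mid\mathcal H_r)=(e^{\epsilon d}-1)e^{-\gamma(t+1/\alpha-A)}\ge e^{-\epsilon}\epsilon d\,\beta(r).\tag{5}$$
On $G_r$, node $v$ holds slot $i$ at time $t$ with stamp $r$. The events $G_r$ for different trades by $v$ are therefore disjoint. By Lemma 6, on $G_r$ we also have
$$w_v(t)\ge e^{\beta(r)-1}f_t\Big(v\ \Big|\ \bigcup_{j\ne i}U_r^j\Big).\tag{6}$$

Let $N_r$ count the ticks of $v$ in $(r,t]$. On every sample path,
$$x_v(t)+\eta\le x_v(r)+\eta(t-r+N_r+1).\tag{7}$$
The right side has conditional mean $x_v(r)+\kappa(r)$, where $\kappa(r)=\eta(2(t-r)+1)$.

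Given $\mathcal H_r$, the event $G_r$ depends only on $\Pi_i$, the right side of (6) only on the other $\Pi_j$, and the right side of (7) only on the ticks of $v$. These three are conditionally independent. Factor the conditional expectation, then apply (5), the inclusion $\bigcup_{j\ne i}U_r^j\subseteq U_r$, and Jensen's inequality to the reciprocal of the right side of (7). Summing over the trades by $v$ gives
$$\mathbf E\frac{w_v(t)}{x_v(t)+\eta}\ge e^{-\epsilon}\,\mathbf E\sum_{r\le t}\epsilon\delta_r\,\psi(r)f_t(v\mid U_r)\frac{x_v(r)}{x_v(r)+\kappa(r)}.$$
The right side is at least
$$e^{-\epsilon}\,\mathbf E\sum_{r\le t}\epsilon\delta_r\,\psi(r)f_t(v\mid U_r)-\mathbf E\sum_{r\le t}\frac{\epsilon\delta_r\,\beta(r)\kappa(r)}{x_v(r)+\kappa(r)}.\tag{8}$$

For the first term of (8), write
$$\psi(r)f_t(v\mid U_r)=\int_0^1\!\!\int_0^1\mathbf 1[\psi(r)>s]\,\mathbf 1[f_t(v\mid U_r)>s']\,ds\,ds'.$$
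Since $\psi(r)$ increases and $f_t(v\mid U_r)$ is nonincreasing, each integrand is the indicator of an interval of times $r$. Lemma 3 shows that the first sum is at least $J-\epsilon$, where
$$J=\int_0^t\gamma\psi(r)f_t(v\mid U_r)\mathbf 1[b_v(r)<1]\,dr\le1.$$
The first term of (8) is thus at least $\mathbf EJ-2\epsilon$. This is at least the right side of the lemma, because $\psi(r)f_t(v\mid U_r)\le\beta(r)$.

For the second term, the function $\beta\kappa$ is log-concave, so its superlevel sets are intervals. Applying Lemma 3 to them yields
$$\sum_{r\le t}\epsilon\delta_r\beta(r)\kappa(r)\le\int_0^t\gamma\beta\kappa\,dr+\epsilon\sup\beta\kappa\le\eta\Big(\frac2\gamma+1\Big)+\epsilon\eta\Big(\frac1\gamma+1\Big).$$
Since $\epsilon\le1/2$ and $\gamma\le1/4$, this is at most $3\eta/\gamma=\xi$. By (7) and Jensen's inequality,
$$\frac1{x_v(r)+\kappa(r)}\le\mathbf E\Big[\frac1{x_v(t)}\ \Big|\ \mathcal H_r\Big].$$
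The expectation subtracted in (8) is therefore at most $\mathbf E[\xi/x_v(t)]$, which completes the proof. ■

Lemmas 4–7 lead to our main result.

**Theorem 1:** For every matroid, every $\epsilon\in(0,1/2]$, and every valid initial state, Algorithms 1 and 2 satisfy
$$R(T)\le6\epsilon kT+\frac{3n}{\rho\epsilon^3}\Big(\ln\frac{en}{\epsilon k}+\frac{2\|x(0)\|_1}k\Big).$$
The expected number of exchanges is at most $k(\epsilon^2\rho T+\epsilon)$.

*Proof:* Let $B$ attain the maximum in $R(T)$, and define
$$\Gamma(t)=\sum_{v\in B}\Big(\frac{w_v(t)}{x_v(t)+\eta}+\frac\xi{x_v(t)}\Big)-\sum_{v\in V}w_v(t).$$
We bound $\mathbf E\int_0^T\Gamma\,dt$ from both sides.

For the upper bound, consider
$$\Phi(x)=\sum_{v\in V}x_v-\sum_{v\in B}\ln x_v\ge0.\tag{9}$$
Truncating a demand at $1$ cannot increase $\Phi$. For $s\in[0,1]$ we have $\ln(x_v+\eta s)-\ln x_v\ge\eta s/(x_v+\eta)$. The expected rate of change of $\Phi$ under Algorithm 2 is therefore at most
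$$\eta\,\mathbf E\Big[n\xi-\sum_{v\in V}p_vx_v+\sum_{v\in B}p_v-\Gamma(t)\Big].$$
Integrating and using $n\xi=\epsilon k$ gives
$$\mathbf E\int_0^T\Gamma\,dt\le\frac{\Phi(x(0))}\eta+\epsilon kT+\mathbf E\int_0^T\Big(\sum_{v\in B}p_v-\sum_{v\in V}p_vx_v\Big)dt.\tag{10}$$

For the lower bound, let $C(r)$ be the number of nodes of $B$ whose bid equals $1$ at time $r$. Sum Lemma 7 over $B$, and apply (2), Lemma 6, and Lemma 5 in turn. We have $f_t(B)\le k$ and
$$1\ge\int_0^t\gamma\psi\,dr=1-e^{\beta(0)-1}\ge1-\frac1e-e^{-\gamma t}.$$
It follows that
$$\mathbf E\Gamma(t)\ge\Big(1-\frac1e\Big)f_t(B)-\mathbf Ef_t(S_t)-ke^{-\gamma t}-3\epsilon k-\int_0^t\gamma e^{-\gamma(t-r)}\mathbf EC(r)\,dr.$$
Integration over $t$ yields
$$\mathbf E\int_0^T\Gamma\,dt\ge R(T)-\frac k\gamma-3\epsilon kT-\mathbf E\int_0^TC\,dt.\tag{11}$$

Now $C+\sum_{v\in B}p_v=\sum_{v\in B}b_v$. Hence (10), (11), and Lemma 4 give
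$$R(T)\le5\epsilon kT+\frac{\Phi(x(0))}\eta+\frac k\gamma+\frac{2k+\|x(0)\|_1+\mathbf EK}{2\alpha}.$$
Only $k$ nodes earn wages at any time, so $\mathbf EK\le\eta(k+n\xi)T\le2\alpha\epsilon kT$. Also, $\Phi(x(0))\le\|x(0)\|_1+k\ln(1/\xi)$ and $1/\gamma+1/\alpha\le1/\eta$. Thus
$$R(T)\le6\epsilon kT+\frac{k\ln(e/\xi)+2\|x(0)\|_1}\eta,$$
which is the stated bound.

Finally, each exchange uses a Poisson point in $(0,T+1/\alpha]$. The expected number of these points is at most $k(\gamma T+\epsilon)$. ■

### C. Convergence Time

Start with $x_v(0)=\xi$ for all $v$. The average regret is then at most $7\epsilon k$ after time
$$O\Big(\frac n{k\rho\epsilon^4}\ln\frac n{\epsilon k}\Big).$$
Taking $\epsilon=(n/(\rho kT))^{1/4}$ gives the bound of Section I. If this value exceeds $1/2$, that bound already follows from $R(T)\le kT$.

Every state reached by the algorithm can serve as an initial state. Theorem 1 therefore holds on every fixed time window, against the best basis for that window, with $\|x(0)\|_1$ replaced by $n$.

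Neither $1/\rho$ nor $n/k$ can be removed from the convergence time. Take a partition matroid with $k$ equal blocks and one slot per block. Let the objective count one uniformly random special node in each block, and let all contact intensities equal $\rho$. A special node is a member at time $t$ with probability at most $k/n+\rho t$. If only members measure, each block makes $t$ measurements on average by time $t$, so this probability is also at most $(t+1)k/n$.

## VI. Trading Off Feedback and Convergence Time

We now let outside nodes measure as well, on sets that need not be independent. This removes the factor $n/k$. The maintained set $S_t$ is still always a basis.

### A. Description of Algorithm

Let $\epsilon\le1/30$ and $L=\gamma^{-1}\ln(1/\epsilon)$. In this section, $\eta=\epsilon/L$.

**Algorithm 3** Demand update with probes, run together with Algorithm 1.

```
1: procedure ProbeDemand
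2:    for each clock tick of node v, at time t, do
3:       Draw τ uniformly from [0,1]
4:       Put each u ≠ v in a set D independently with probability τ x_u
5:       m ← exp(τ − 1) f_t(v | D)
6:       x_v ← x_v exp(η(m/2 − b_v)), truncated to [ξ, 1]
7:    end for
8: end procedure
```

Line 4 needs to involve only the nodes on which the marginal value of $v$ depends.

### B. Optimality Analysis

Define
$$X(t)=\mathbf E\|x(t)\|_1,\qquad W(t)=\mathbf E\sum_vx_v(t)\mathbf 1[b_v(t)=1],$$
and, for $t\ge L$, let $\bar W(t)=\int_{t-L}^t\gamma e^{-\gamma(t-r)}W(r)\,dr$.

Each tick changes a demand by a factor between $e^{-\eta}$ and $e^\eta$. For $s\le r\le s+L$, the Poisson moment formula gives
$$\mathbf E\|x(r)-x(s)\|_1\le\big(e^{L(e^\eta-1)}-1\big)X(s)\le2\epsilon X(s).\tag{12}$$

The next lemma shows that trading rounds the demand vector with little loss, apart from demand whose bid is at the ceiling.

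*Lemma 8:* Let $f$ be monotone and submodular and satisfy (1). For $t\ge L$,
$$\mathbf Ef(S_t)\ge\mathbf EF(x(t-L))-9\epsilon X(t-L)-\bar W(t).$$

*Proof:* Let $y_v=\epsilon x_vb_v$ for an outside node, and $y_v=e^{\epsilon a_i}+\epsilon x_vb_v$ for the holder of slot $i$. Then $0\le y_v\le1+3\epsilon$. With $x^\circ=x(t-L)$ and $\beta(r)=e^{-\gamma(t-r)}$, define
$$Z(r)=\frac{\beta(r)y(r)+(1-\beta(r))x^\circ}{1+3\epsilon}\in[0,1]^V,\qquad t-L\le r\le t.$$
We follow $\mathbf EF(Z(r))$ using Lemma 2.

Initially $\beta=\epsilon$, so $Z\ge(1-4\epsilon)x^\circ$ and $F(Z)\ge F(x^\circ)-4\epsilon\|x^\circ\|_1$.

Consider a trade between $v$ and a holder $u\ne v$, with $d=x_v\delta$. The mean of $y_u$ is unchanged, and the mean of $y_v$ increases by $e^{\epsilon a_i}(e^{\epsilon d}-1)-\epsilon d\ge0$. The two lottery outcomes differ by a multiple of $\mathbf 1_u-\mathbf 1_v$. By convexity and monotonicity, $F(Z)$ does not decrease in expectation. If $u=v$, the trade simply increases $y_v$. Line 4 of Algorithm 1 leaves $y$ unchanged.

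Between events, $\dot y_v\ge\gamma x_v\mathbf 1[b_v<1]-\gamma y_v$. Hence
$$(1+3\epsilon)\dot Z_v\ge\gamma\beta\big(x_v-x_v^\circ-x_v\mathbf 1[b_v=1]\big).$$
By (12), the total expected loss between events is at most $2\epsilon X(t-L)+\bar W(t)$.

A tick lowers $y_v$ by at most $\epsilon\eta x_v$. The expected loss from ticks is thus at most $\epsilon\eta\int_{t-L}^t\beta(r)X(r)\,dr\le\epsilon X(t-L)$.

Finally, $Z_v(t)\le\epsilon x_v(t)$ for $v\notin S_t$, so $\mathbf EF(Z(t))\le\mathbf Ef(S_t)+2\epsilon X(t-L)$. Adding the losses proves the lemma. ■

**Theorem 2:** For every matroid, every $\epsilon\in(0,1/30]$, and every valid initial state, Algorithms 1 and 3 satisfy
$$R(T)\le23\epsilon kT+\frac{\ln(1/\epsilon)}{\rho\epsilon^3}\Big(2k\ln\frac{en}{\epsilon k}+3\|x(0)\|_1\Big).$$

*Proof:* Let $B$ attain the maximum in $R(T)$. The probe of $v$ has conditional mean $g_v=\int_0^1e^{\tau-1}\partial_vF_t(\tau x)\,d\tau$. Integration by parts gives
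$$\langle g,x\rangle=F_t(x)-\int_0^1e^{\tau-1}F_t(\tau x)\,d\tau.$$
Together with Lemma 2, this yields the inequality of [17]:
$$\langle g,\mathbf 1_B-x\rangle\ge(1-1/e)f_t(B)-F_t(x).\tag{13}$$

A tick of $v$ increases the function $\Phi$ of (9) by at most
$$\eta\big(x_v-\mathbf 1[v\in B]\big)(m/2-b_v)+\eta^2x_v+\eta\xi,$$
where the last term accounts for truncation at $\xi$. Sum over nodes, integrate, and use $\Phi\ge0$. Then apply (13) and Lemma 4, noting that $\mathbf E\langle x,b\rangle=\mathbf E\langle x,p\rangle+W$ and $\mathbf EK\le\eta\int_0^TX\,dt$. Since $2\eta+\eta/\alpha\le\epsilon$, we obtain
$$\begin{aligned}R(T)\le{}&\frac{2\Phi(x(0))}\eta+\frac{2k+X(0)}\alpha+4\epsilon kT-2\int_0^TW\,dt\\&+\int_0^T\big(\mathbf EF_t(x(t))+\epsilon X(t)-\mathbf Ef_t(S_t)\big)\,dt.\end{aligned}\tag{14}$$

For $t<L$, the last integrand is at most $2X(0)$ by (12). For $t\ge L$, it is at most $13\epsilon X(t-L)+\bar W(t)$ by (12) and Lemma 8. Applying Lemma 8 to the cardinality function gives
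$$(1-9\epsilon)X(t-L)\le k+\bar W(t).$$
For $t\ge L$, the integrand is therefore at most $19\epsilon k+2\bar W(t)$.

The integral of $\bar W$ over $[L,T]$ is at most $\int_0^TW\,dt$, so it is absorbed by the negative term in (14). Hence
$$R(T)\le23\epsilon kT+\frac{2\Phi(x(0))}\eta+\frac{2k+X(0)}\alpha+2LX(0).$$
The theorem follows from $\Phi(x(0))\le X(0)+k\ln(1/\xi)$, $1/\alpha\le\epsilon^2/\eta$, and $L=\epsilon/\eta$. ■

Starting from $x_v(0)=\xi$, the average regret is at most $24\epsilon k$ after time
$$O\Big(\frac{\ln(1/\epsilon)}{\rho\epsilon^4}\ln\frac n{\epsilon k}\Big).$$
Taking $\epsilon=(\rho T)^{-1/4}$, or using $R(T)\le kT$ if this exceeds $1/30$, gives the second bound of Section I.

## VII. Conclusions and Future Work

Asynchronous pairwise exchanges achieve the $(1-1/e)$ bound for time-varying monotone submodular objectives on every matroid, which answers the question posed in [1]. Prices take the place of the persistent exchange bijections used there, and wages based on seniority take the place of a globally computed auxiliary function.

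The factor $(1-1/e)$ is optimal for polynomially many evaluations [4], but we have not shown that the exponent $3/4$ is optimal. Our analysis also treats the stored variables as real numbers and assumes that the objectives do not react to the nodes' random choices. Whether a comparable trading rule achieves $\sqrt T$ regret, or handles knapsack and multiple matroid constraints, remains open.
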